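# Stochastic approximation with perturbation on the input when the noise has no moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum point $\theta$ of a regression function of $N$ variables is sought from measurements at randomly perturbed inputs. The function has smoothness $p>2$ and is strongly convex with respect to $\theta$. Two recursive algorithms are proposed. The first admits any noise that does not anticipate the perturbation. If $m$ of the first $n$ noise values lie in a fixed interval, its error has order $(N\sqrt n/m)^{(p-1)/p}$, whatever the other values are. The second admits, in addition, a centered noise with $k\ge2$ moments whose law depends on the input. If the first noise has $r\in[0,2]$ empirical moments, its error for fixed $N$ has order $n^{-\frac{p-1}{p}\cdot\frac{k-1}{2k-r}}$. Matching minimax lower bounds are proved (the first for $m\le n/2$). Under further regularity conditions on the function and the noise, the estimates are asymptotically normal.

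**Key words:** stochastic approximation, differentiation kernel, arbitrary noise, asymptotic normality, minimax rate.

## 1 Introduction

Kiefer and Wolfowitz [1] located the minimum point $\theta$ of a regression function $M$ by gradient steps built from noisy differences. Fabian [2] accelerated the method for smooth functions. For smoothness $p$, Polyak and Tsybakov [3] reached the optimal error order $n^{-s/2}$, where
$$s=\frac{p-1}{p},$$
by means of kernel statistics of the form
$$Z_n=h_n^{-1}K(\zeta_n)Y_n .$$
Here $Y_n$ is measured at the input $X_n=x_n+h_n\zeta_n$, and $\zeta_n$ is a random perturbation. Granichin [4] used such perturbations against dependent noise.

Granitchine and Portnov [5, Theorem 1, part 2] stated almost sure convergence and asymptotic normality of the projected recursion for centered noise of bounded variance. Dippon [6] found the limit laws for a wide class of randomized statistics. Akhavan, Chzhen, Pontil and Tsybakov [8], using the spherical perturbation of [7], obtained the mean square error $O((N^2/n)^s)$ for strongly convex functions. Their noise may be dependent and non-centered. This order was recently shown to be minimax [9, 10].

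We distinguish two noise components, as in [10]:
$$Y_n=M(X_n)+v_n+\varepsilon_n. \tag{1}$$
The *external* noise $v_n$ may depend on the whole past, but not on $\zeta_n$. The *internal* noise $\varepsilon_n$ is centered, and its law may depend on $X_n$. The upper bounds in [5, 8–10] require bounded second moments of the noise. In this paper we remove that requirement from $v_n$ and find what the removal costs.

* **Without internal noise it costs nothing in the rate.** Theorem 1 bounds the error for every external noise. The order $(N^2/n)^{s/2}$ is kept if a positive fraction of the $v_i$ is bounded. Convergence in probability needs only $m\gg\sqrt n$ bounded values among $n$. With the Taylor condition of [5] at an interior $\theta$, asymptotic normality holds for every stationary ergodic external noise.
* **With internal noise a new exponent appears.** For $k\ge 2$ internal and $r\in[0,2]$ external moments, Theorem 2 gives the order $n^{-\gamma}$, where
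$$\gamma=\frac{p-1}{p}\cdot\frac{k-1}{2k-r}. \tag{2}$$
The setting of [5] corresponds to $k=r=2$ and $v_n=0$.

Theorem 3 gives the matching lower bounds for all sequential procedures. Root finding, the other part of the theorem in [5], has no such extension, since a constant in $M$ cannot be distinguished from a constant in $v_n$.

Several ideas come from earlier work. Nonlinear transformation of observations is classical for independent noise [11]. The closest analogue of Theorem 1 is in linear regression, where d'Orsi, Novikov and Steurer [12] obtained an error proportional to $\sqrt n/m$ under oblivious outliers. Empirical characteristic functions were used against shift contamination by Jin and Cai [13].

## 2 Differentiation kernels

Let $p>2$ and $l=\lceil p\rceil-1$. Derivatives are measured in the operator norm. We always assume the following.

**(M)** The set $\Theta\subset\mathbf R^N$ is convex and compact, with diameter at most $A$. Within distance 1 of $\Theta$,
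$$\|D^jM\|\le A\quad(0\le j\le l),\qquad \|D^lM(x)-D^lM(y)\|\le A\|x-y\|^{p-l}.$$
Moreover $\theta\in\Theta$, $\nabla M(\theta)=0$, and $(x-\theta)^T\nabla M(x)\ge\mu\|x-\theta\|^2$ on $\Theta$, with $\mu>0$.

The last inequality is not listed in [5], but a gradient recursion needs some condition that excludes other local minima. For limit laws we add the Taylor condition of [5], at the point $\theta$ only.

**(L)** The point $\theta$ is interior to $\Theta$, and $M(\theta+z)=Q(z)+o(\|z\|^p)$ for a polynomial $Q$.

In this case $H=\nabla^2M(\theta)$ satisfies $\mu I\preceq H\preceq AI$.

With the Legendre polynomials $L_j$, put $K_d=\sum_{j=0}^d(2j+1)L_j'(0)L_j$. This function is odd, and
$$\frac12\int_{-1}^1K_d(u)P(u)\,du=P'(0)\qquad\text{if }\deg P\le d. \tag{3}$$
Let $t$ be uniform on $[-1,1]$, and let $\mathbf e$ be independent of $t$ and uniform on the unit sphere. Define
$$\zeta=t\mathbf e,\qquad \mathbf K=NK_{l+1}(t)\mathbf e,\qquad \nabla_hf(x)=h^{-1}E\,\mathbf Kf(x+h\zeta).$$
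Then $E\mathbf K=0$, $\|\mathbf K\|\le C_pN$ and $E\mathbf K\mathbf K^T=N\kappa I$, where $\kappa=K_{l+1}'(0)$.

The pairs $(\zeta_n,\mathbf K_n)$ are copies of $(\zeta,\mathbf K)$. We fix increasing $\sigma$-algebras $\mathcal F_n$ such that the initial point, $v_1,\dots,v_n$, and all perturbations and measurements before time $n$ are $\mathcal F_n$-measurable. The noise is non-anticipating in the sense that **$(\zeta_n,\mathbf K_n)$ is independent of $\mathcal F_n$**.

The first lemma is known; compare [8, Lemma 6].

**Lemma 1.** *For polynomials of degree at most $l+1$, $\nabla_hf=\nabla f$. If $D^lf$ is $(p-l)$-Hölder with constant $L$ within distance $h$ of $x$, then $\|\nabla_hf(x)-\nabla f(x)\|\le C_pLh^{p-1}$.*

*Proof.* The divergence theorem gives $\nabla_hf(x)=E\,tK_{l+1}(t)\nabla f(x+ht\mathbf e')$, with $\mathbf e'$ uniform in the unit ball. Expand $\nabla f$ at $x$ and use (3). ∎

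For $T\ge1$ let $\psi(y)=\tanh(y/T)$. Every derivative of $\tanh$ is $\tanh'$ times a polynomial in $\tanh$. Hence, uniformly in $T$,
$$0<\psi'\le1,\quad \psi^2=1-T\psi',\quad |\psi^{(j)}|\le C_j\psi'\ \ (j\ge1),\quad \psi'(y+z)\le e^{2|z|}\psi'(y). \tag{4}$$
The next lemma shows that a large noise value reduces the bias in the same proportion as the useful signal.

**Lemma 2.** *Let $v\in\mathbf R$, $f_v=\psi(M+v)$, $x\in\Theta$, $h\le1$ and $w=\psi'(M(x)+v)$. Then*
$$\|\nabla_hf_v(x)-w\nabla M(x)\|\le C(p,A)\,wh^{p-1}. \tag{5}$$
*Under (L), as $h\to0$ with $\|x-\theta\|\le h$, both $\nabla_hM(x)$ and $w^{-1}\nabla_hf_v(x)$ equal*
$$H(x-\theta)+o(\|x-\theta\|+h^{p-1}), \tag{6}$$
*uniformly in $v$.*

*Proof.* By the chain rule, $D^lf_v$ is a sum over partitions of $\{1,\dots,l\}$. Each term is $\psi^{(j)}(M+v)$, $j\ge1$, times a product of derivatives of $M$ of order at most $l$. On the unit ball around $x$, (4) bounds the first factor and its Lipschitz constant by $Cw$. The other factors are bounded and Hölder. So Lemma 1 applies with $L=Cw$ and gives (5).

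Under (L), expand $\psi$ at $M(\theta)+v$ and substitute the expansion of $M$. By (4), uniformly in $v$,
$$f_v(\theta+z)=f_v(\theta)+\psi'(M(\theta)+v)\,[Q_v(z)+o(\|z\|^p)].$$
Here $Q_v$ has bounded coefficients and equals $z^THz/2$ plus terms of degrees $3,\dots,l+1$. The operator $\nabla_h$ differentiates $Q_v$ exactly and turns the remainder into $o(h^{p-1})$. Also $\psi'(M(\theta)+v)/w\to1$. This proves (6) for $f_v$, and the same argument applies to $M$. ∎

We use the martingale central limit theorem in the following form [14, Corollary 3.1]. Suppose that a square integrable martingale difference array satisfies the conditional Lindeberg condition, and that its summed conditional covariances converge in probability to a constant matrix. Then its row sums converge to the centered normal law with that covariance.

## 3 Convergence and asymptotic normality under external noise

In this section $\varepsilon_n=0$. Thus $v_n$ is the whole noise; independent noise of any fixed law is a special case. Start from $x_1\in\Theta$ and $S_1=1$, and put
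$$\rho_n=\frac{N\sqrt n}{S_n},\qquad h_n=\min(1,\rho_n^{1/p}),\qquad Y_n=M(x_n+h_n\zeta_n)+v_n,$$
$$x_{n+1}=P_\Theta\Big\{x_n-\frac{a}{S_nh_n}\mathbf K_n\psi(Y_n)\Big\},\qquad S_{n+1}=S_n+\psi'(Y_n), \tag{7}$$
where $P_\Theta$ is the Euclidean projection. The observable sum $S_n$ counts the useful measurements and sets both the gain and the size of the perturbation. Write $m_n(\sigma)=\#\{i<n:|v_i|\le\sigma\}$.

**Theorem 1.** *Let (M) hold and $a\mu>s$.*

*1) There is $C=C(p,A,\mu,a)$ such that, for every external noise and all $n\ge1$, $y\ge1$,*
$$P\Big\{\max_{i\le n}S_i^s\|x_i-\theta\|>Cy\,(N^2n)^{s/2}\Big\}\le2e^{-y^2}. \tag{8}$$
*In particular, with probability at least $1-2e^{-y^2}$,*
$$\|x_n-\theta\|\le Cy\Big(\frac{TN\sqrt n}{m_n(T)}\Big)^{s}. \tag{9}$$
*Almost surely $\|x_n-\theta\|=O(\rho_n^s\sqrt{\log\log n})$. Hence $x_n\to\theta$ almost surely on the event that, for some $\sigma$, $m_n(\sigma)\ge\sqrt n\log n$ for all large $n$.*

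*2) Suppose also that (L) holds and that, for constants $b>0$ and $1/2<\beta\le1$,*
$$n^{-\beta}\sum_{i\le n}\psi'(M(\theta)+v_i)\to b\quad\text{almost surely}. \tag{10}$$
*Put $\nu=1-Tb$ if $\beta=1$, and $\nu=1$ otherwise. Then $\rho_n\sim Nb^{-1}n^{1/2-\beta}$ almost surely, and $\rho_n^{-s}(x_n-\theta)$ is asymptotically normal with mean $0$ and covariance*
$$\frac{a^2\kappa\nu}{N}\big(2\beta aH-(2\beta-1)sI\big)^{-1}. \tag{11}$$

*Proof of 1).* Fix $n$ and define
$$\Delta_i=x_i-\theta,\qquad z_i=S_i^s\|\Delta_i\|,\qquad \tau_i=\psi'(M(x_i)+v_i)/S_i,$$
$$\eta_i=h_i^{-1}\mathbf K_i\psi(Y_i)-\nabla_{h_i}f_{v_i}(x_i).$$
Then $E(\eta_i|\mathcal F_i)=0$ and $\|\eta_i\|\le CN/h_i$. We choose a small constant $\rho_*<1$ and then $R=C'(N^2n)^{s/2}$ with a large constant $C'$. Both constants depend only on $p,A,\mu,a$. Clearly $z_1\le R$. Let $i<n$.

If $\rho_i>\rho_*$, then $z_{i+1}\le A(2S_i)^s\le A(2N\sqrt n/\rho_*)^s\le R$.

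If $\rho_i\le\rho_*$, then $h_i=\rho_i^{1/p}$ and $\tau_i\le\rho_*$. By (4),
$$(S_{i+1}/S_i)^s\le q_i:=1+se^{2Ah_i}\tau_i,$$
and $q_i$ is $\mathcal F_i$-measurable. The projection does not increase the distance to $\theta$. Therefore $z_{i+1}\le\|\bar z_i+\xi_i\|$, where
$$\bar z_i=q_iS_i^s\big(\Delta_i-aS_i^{-1}\nabla_{h_i}f_{v_i}(x_i)\big),\qquad \xi_i=-aq_iS_i^{s-1}\eta_i .$$
Condition (M) gives
$$\|\Delta_i-a\tau_i\nabla M(x_i)\|\le(1-a\mu\tau_i+a^2A^2\tau_i^2/2)\|\Delta_i\|.$$
Put $c=(a\mu-s)/2$. For small $\rho_*$, inequality (5) and the identity $S_i^sh_i^{p-1}=(N^2i)^{s/2}$ yield
$$\|\bar z_i\|\le(1-c\tau_i)z_i+C\tau_i(N^2i)^{s/2}\le\max(z_i,R).$$
Since $s-1=-1/p$, the random factor $S_i$ cancels in the bound for $\xi_i$:
$$\|\xi_i\|\le CN(S_i\rho_i)^{-1/p}=CN^si^{-1/(2p)}=:c_i .$$

We finish with the hyperbolic cosine method, as in [15]. Put $u_i=(z_i-R)_+$. Let $d_i$ be $\bar z_i$ minus its projection on the centered ball of radius $R$. Then $\|d_i\|\le u_i$ and
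$$u_{i+1}^2\le\|d_i+\xi_i\|^2\le\|d_i\|^2+c_i^2+2d_i^T\xi_i .$$
The right side lies between $(\|d_i\|-c_i)^2$ and $(\|d_i\|+c_i)^2$, and its conditional mean is their midpoint. The function $x\mapsto\cosh(\lambda\sqrt x)$ is increasing and convex, so
$$E(\cosh\lambda u_{i+1}|\mathcal F_i)\le\cosh(\lambda\|d_i\|)\cosh(\lambda c_i)\le e^{\lambda^2c_i^2/2}\cosh\lambda u_i .$$
The resulting inequality also holds when $\rho_i>\rho_*$, because then $u_{i+1}=0$.

Put $B=\sum_{i\le n}c_i^2\le C(N^2n)^s$. The maximal inequality for nonnegative supermartingales, with $\lambda=u/B$, gives $P\{\max_{i\le n}u_i>u\}\le2e^{-u^2/(2B)}$. This proves (8).

Next, $S_n\ge m_n(\sigma)T^{-1}\cosh^{-2}((A+\sigma)/T)$ for every $\sigma$. Taking $\sigma=T$ gives (9), after enlarging $C$. The almost sure statements follow from this inequality and the Borel–Cantelli lemma, applied to (8) with $n=2^j$ and $y^2=2\log j$.

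*Proof of 2).* By (4) and (10), $S_n\asymp n^\beta$ almost surely, so $h_n$ decreases as a power of $n$. Part 1 and $p>2$ give $\Delta_n=o(h_n)$. Hence $\psi'(Y_n)/\psi'(M(\theta)+v_n)\to1$ and $S_n\sim bn^\beta$. The steps in (7) have size
$$O(1/(S_nh_n))=O(h_n^{p-1}/\sqrt n),$$
so the projection is eventually inactive.

Put $\tau_i'=S_{i+1}/S_i-1$, so that $\tau'_i\sim\tau_i$. By (6),
$$\Delta_{i+1}=(I-a\tau_i'H)\Delta_i-a\eta_i/S_i+\tau_i'\,o(\|\Delta_i\|+h_i^{p-1}).$$
Multiply by $S_{i+1}^{aH}=S_i^{aH}(I+a\tau_i'H+O(\tau_i'^2))$ and sum over $i$. We obtain
$$\Delta_n=S_n^{-aH}\Delta_1+\sum_{i<n}(S_i/S_n)^{aH}(r_i-a\eta_i/S_i),$$
where $\|r_i\|\le\delta_i\tau_i'(\|\Delta_i\|+h_i^{p-1})$ and $\delta_i\to0$ almost surely.

The first term is $o(\rho_n^s)$. By (8), uniformly in $i\le n$,
$$\|\Delta_i\|+h_i^{p-1}\le O_P(1)\,\rho_n^s(S_n/S_i)^s .$$
The weights $(S_i/S_n)^{a\mu-s}\tau_i'$ have a bounded sum, by comparison with an integral, and each tends to zero. Thus the $r_i$ contribute $o_P(\rho_n^s)$.

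In the remaining sum, divided by $\rho_n^s$, replace $S_n$ and $\rho_n$ by their nonrandom equivalents. This gives a martingale array. Its terms have predictable bounds that are almost surely
$$O\big((i/n)^{\beta a\mu-(\beta-1/2)s}\,i^{-1/2}\big).$$
These bounds tend to zero uniformly in $i<n$, so the Lindeberg condition holds. Further, for large $i$,
$$h_i^2E(\eta_i\eta_i^T|\mathcal F_i)=N\kappa\psi^2(M(\theta)+v_i)I+o(1),\qquad (S_ih_i)^{-2}=\frac{\rho_i^{2s}}{N^2i}.$$
By (4) and (10), the averages of $\psi^2(M(\theta)+v_i)$ tend to $\nu$. The summed conditional covariances therefore tend to
$$\frac{a^2\kappa\nu}{N}\int_0^1x^{2\beta aH-(2\beta-1)sI}\,\frac{dx}{x},$$
which equals (11). ∎

Every stationary ergodic noise satisfies (10) with $\beta=1$. For $N=1$ we then have $h_n\sim hn^{-1/(2p)}$ with $h=b^{-1/p}$, and the limit variance of $n^{s/2}(x_n-\theta)$ is
$$\frac{a^2\kappa}{h^2(2aM''(\theta)-s)}\cdot\frac{E\psi^2(M(\theta)+v_1)}{(E\psi'(M(\theta)+v_1))^2}.$$
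This has the form of formula (18) in [5], but the last factor is always finite. As $T\to\infty$, that factor tends to $E(M(\theta)+v_1)^2$. Our gain condition $a\mu>s$ is stricter than the condition $aM''(\theta)>s/2$ in [5].

## 4 Algorithm for noise that depends on the input

We return to the full model (1). Fix $k\ge2$ and $0\le r\le2$.

**(E)** Given $\mathcal F_n$ and the current perturbation, $\varepsilon_n$ has law $F_{X_n}$. The unknown laws $F_x$ have mean zero and $k$-th absolute moment at most $A^k$.

Only measurability in $x$ is required. A nonlinear transformation now creates bias, because it mixes $M(x)$ with the higher moments of $F_x$. We remove this bias by a second numerical differentiation, this time in the argument of a characteristic function.

Split the measurements into consecutive blocks $I_j$ of lengths $n_j=\lceil\lambda^j\rceil$. With $\gamma$ from (2), choose
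$$0<a\le\mu/A^2,\qquad q=\sqrt{1-a\mu},\qquad \lambda>1,\qquad q\lambda^\gamma<1,$$
$$T_j=n_j^{1/(2k-r)},\qquad h_j=T_j^{-(k-1)/p}.$$
Start from $x_1\in\Theta$. In block $j$ measure at the points $x_j+h_j\zeta_i$. With $\iota^2=-1$, form
$$\hat f(u)=\frac1{n_j}\sum_{i\in I_j}\mathbf K_i(e^{\iota uY_i/T_j}-1),\qquad \hat g(u)=\frac1{n_j}\sum_{i\in I_j}e^{\iota uY_i/T_j}.$$
Let $\|\cdot\|_2$ be the norm of $L^2([-1,1],du/2)$, and let $d=\lfloor k\rfloor$. Let $\hat P_j$ minimize $\|\hat f-\hat gP\|_2$ over polynomials of degree at most $d$ with coefficients in $\mathbf C^N$. This linear least squares problem has a unique solution, since $\hat g$ is continuous and $\hat g(0)=1$. Put
$$x_{j+1}=P_\Theta\{x_j-aG_j\},\qquad G_j=T_jh_j^{-1}\operatorname{Im}\hat P_j'(0). \tag{12}$$
The estimate $x_{j+1}$ uses $O(n_j)$ measurements in total.

For $\alpha,\sigma>0$, let $\Omega=\Omega(\alpha,\sigma,j_0)$ be the event that, for all $j\ge j_0$,
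$$\#\{i\in I_j:|v_i|\le\sigma\}\ge\alpha n_j,\qquad \frac1{n_j}\sum_{i\in I_j}\min(1,v_i^2/T_j^2)\le(\sigma/T_j)^r. \tag{13}$$
The second inequality is automatic for $r=0$. For $r>0$ it holds if the block average of $|v_i|^r$ is at most $\sigma^r$. The algorithm does not use $\alpha,\sigma,j_0$.

**Theorem 2.** *Let (M) and (E) hold.*

*1) For all $j$,*
$$E\,\|x_{j+1}-\theta\|^2\mathbf 1_\Omega\le Cn_j^{-2\gamma}, \tag{14}$$
*where $C$ depends only on $N,p,A,\mu,k,r,a,\lambda,\alpha,\sigma,j_0$. If the union of the events $\Omega(\alpha,\sigma,j_0)$ has probability one, then $x_j\to\theta$ almost surely and $x_{j+1}-\theta=O_P(n_j^{-\gamma})$. This covers every stationary ergodic external noise when $r=0$, and every such noise with $E|v_1|^r<\infty$ when $r>0$.*

*2) Suppose also that (L) holds, that $|\varepsilon|^k$ is uniformly integrable under the laws $F_x$, and that one of the following holds.*

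*(a) $r=k=2$, the variance of $F_x$ tends to $\sigma^2(\theta)$ as $x\to\theta$, and $n^{-1}\sum_{i\le n}(M(\theta)+v_i)^2$ tends almost surely to a constant $b$. Put $\nu=\sigma^2(\theta)+b$.*

*(b) $0<r<2$, the $v_i$ are independent and identically distributed, and $y^rP\{|v_1|>y\}\to b\in(0,\infty)$ as $y\to\infty$. Put*
$$\nu=br\int_0^\infty\Psi^2(y)y^{-r-1}dy,\qquad \Psi(y)=\frac12\int_{-1}^1K_d(u)\sin(uy)\,du .$$

*Then $x_j\to\theta$ almost surely, and $n_j^\gamma(x_{j+1}-\theta)$ is asymptotically normal with mean $0$ and covariance*
$$a^2N\kappa\nu\,\big(I-\lambda^{2\gamma}(I-aH)^2\big)^{-1}. \tag{15}$$

*Proof of 1).* It suffices to treat large $j$. We drop the block index and note that
$$T^{-r}/n=T^{-2k},\qquad T^{1-k}/h=h^{p-1}=n^{-\gamma}. \tag{16}$$

*Polynomial approximation.* For the fixed point $x=x_j$, let $U=M(x+h\zeta)+\varepsilon$, where $\varepsilon$ has conditional law $F_{x+h\zeta}$. Then $E|U|^k\le(2A)^k$. Put
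$$f(u)=E\,\mathbf Ke^{\iota uU/T},\qquad g(u)=Ee^{\iota uU/T}.$$
Let $f_d,g_d$ be their Taylor polynomials of degree $d$. As polynomials in $u/T$ they have bounded coefficients, and $f_d(0)=0$, $g_d(0)=1$. On $[-1,1]$ the Taylor remainders are at most
$$CE\min(|U/T|^d,|U/T|^{d+1})\le CT^{-k}E\big[|U|^k\min(1,|U/T|^{d+1-k})\big].$$
Let $P$ be the formal power series $f_d/g_d$, truncated at degree $d$. Then $f_d-g_dP=O(T^{-d-1})$. Thus, on $[-1,1]$,
$$P'(0)=\iota hT^{-1}\nabla_hM(x),\qquad \|P\|\le C/T,\qquad \|f-gP\|\le CT^{-k}. \tag{17}$$
Under uniform integrability the last bound improves to $o(T^{-k})$.

*Random error.* Put
$$V(u)=\frac1n\sum_i e^{\iota uv_i/T},\qquad D=\hat f-Vf,\qquad D'=\hat g-Vg .$$
By (E) and $E\mathbf K=0$, both $D$ and $D'$ are averages of martingale differences in $L^2$. Since $\min(1,y^2)\le|y|^r$, the $i$-th difference has conditional second moment at most
$$C\big(\min(1,v_i^2/T^2)+T^{-r}\big).$$
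Multiply this difference by the indicator that the partial sum in (13), up to and including $i$, has not exceeded the bound allowed for the whole block. This indicator is $\mathcal F_i$-measurable and equals 1 on $\Omega$. Orthogonality and (16) give
$$E(\|D\|_2^2+\|D'\|_2^2)\mathbf 1_\Omega\le CT^{-2k}. \tag{18}$$
The unknown function $V$ multiplies $f$ and $g$ alike, so
$$\hat f-\hat gP=D-D'P+V(f-gP). \tag{19}$$
Hence $E\|\hat f-\hat gP\|_2^2\mathbf 1_\Omega\le CT^{-2k}$.

*Stability of the fit.* On $\Omega$, for $T\ge\sigma$,
$$\int_{-1}^1(1-|u|)V(u)\,du=\frac1n\sum_i\Big(\frac{\sin(v_i/2T)}{v_i/2T}\Big)^2\ge\frac\alpha2 .$$
So $\|V\|_2\ge\alpha/4$. Also $|g-1|\le C/T$. By (18), we have $\|\hat g\|_2\ge\alpha/8$ on $\Omega$, apart from an event of probability $O(T^{-2k})$.

Since $|\hat g|\le1$, this implies $|\hat g|\ge\alpha/16$ on a set of normalized measure at least $3\alpha^2/256$. For polynomials $Q$ of degree at most $d$ with $\|Q\|_2=1$, the measure of $\{u:\|Q(u)\|\le\delta\}$ tends to zero with $\delta$. By compactness, it does so uniformly in $Q$. Consequently
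$$\|Q'(0)\|\le C\|Q\|_2\le C'\|\hat gQ\|_2\qquad(\deg Q\le d).$$
The function $\hat g(\hat P-P)$ is an orthogonal projection of $\hat f-\hat gP$. With (17) and Lemma 1, this gives
$$\|G_j-\nabla M(x_j)\|\le Ch^{p-1}+CTh^{-1}\|\hat f-\hat gP\|_2 .$$

*Recursion.* By (M), $\|x-\theta-a\nabla M(x)\|\le q\|x-\theta\|$. On the exceptional event we use $\|x_{j+1}-\theta\|\le A$. Thus $e_j=(E\|x_j-\theta\|^2\mathbf 1_\Omega)^{1/2}$ satisfies
$$e_{j+1}\le qe_j+Cn_j^{-\gamma}.$$
As $q\lambda^\gamma<1$, (14) follows. Its right side is summable, which gives almost sure convergence on $\Omega$. The events $\Omega$ increase as $\alpha$ decreases and $\sigma,j_0$ increase, which gives the statement about their union. The stationary case follows from the ergodic theorem, because the blocks grow geometrically.

*Proof of 2).* We first check that the union of the events $\Omega$ has probability one. In case (a), the block averages of $v_i^2$ are almost surely bounded. In case (b), the first condition in (13) follows from the law of large numbers. The sum in the second condition has mean and variance $O(nT^{-r})$. Since $nT^{-r}=T^{2k-2r}$ grows geometrically, Chebyshev's inequality and the Borel–Cantelli lemma apply.

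On $\Omega$ we have $|V-1|\le2(\sigma/T)^{r/2}$. As $r>0$, it follows that $\|\hat g-1\|_2\to0$ in probability. By the normal equations and (3), the linear map taking $\hat f-\hat gP$ to $(\hat P-P)'(0)$ then converges in norm to integration against $K_d\,du/2$. The last two terms in (19) are $o_P(T^{-k})$. Also $x_j-\theta=O_P(h^{p-1})=o_P(h)$, so (6) applies. We obtain
$$n^\gamma\big(G_j-H(x_j-\theta)\big)=W_j+o_P(1),$$
$$W_j=\frac{T^{r/2}}{\sqrt n}\sum_{i\in I_j}\Big[\mathbf K_i\Psi(Y_i/T)-E\big(\mathbf K_i\Psi(Y_i/T)\,|\,\mathcal F_i\big)\Big].$$
The function $\Psi$ is odd, bounded and Lipschitz, and $\Psi(y)=y+O(|y|^3)$.

In case (a), $T=\sqrt n$. Convergence of the averages implies $\max_{I_j}|v_i|=o(\sqrt n)$. Together with uniform integrability, this gives
$$n^{-1}\sum_iE\big(Y_i^2\min(1,Y_i^2/n)\,|\,\mathcal F_i\big)\to0 .$$
So we may replace $T\Psi(Y_i/T)$ by $Y_i$, and the Lindeberg condition holds. The conditional means $E(\mathbf K_iY_i|\mathcal F_i)=h\nabla_hM(x_j)$ tend to zero. The summed conditional covariances therefore tend to $N\kappa\nu I$.

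In case (b), $T^rE\min(1,U^2/T^2)\to0$, so we may replace $Y_i$ by $v_i$. The terms of $W_j$ are bounded by $C(T^r/n)^{1/2}\to0$. Their summed conditional covariances are $N\kappa T^rn^{-1}\sum_i\Psi^2(v_i/T)\,I$. The tail assumption gives $T^rE\Psi^2(v_1/T)\to\nu$; the values $|v_1|\le\delta T$ contribute only $O(\delta^{2-r})$. The variance of the normalized sum is $O(T^r/n)$. So the limit is again $N\kappa\nu I$.

Apply the martingale central limit theorem to linear combinations over consecutive blocks. Any fixed number of consecutive $W_j$ converges to independent centered normal vectors with covariance $N\kappa\nu I$. The projection in (12) is inactive with probability tending to one. Hence the tight sequence $\Xi_j=n_j^\gamma(x_{j+1}-\theta)$ satisfies
$$\Xi_j=\lambda^\gamma(I-aH)\Xi_{j-1}-aW_j+o_P(1),\qquad \|\lambda^\gamma(I-aH)\|\le q\lambda^\gamma<1 .$$
Iterate a fixed number of times, let $j\to\infty$, and then let the number of iterations grow. The resulting geometric series is (15). ∎

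## 5 Optimality of the rates

Let $\Theta$ be the unit ball, $A=3$ and $\mu=1/2$. A procedure may choose its $n$ inputs sequentially and at random, and may return any estimate $\hat\theta$.

**Theorem 3.** *For every procedure the following hold.*

*1) Let $\varepsilon_i=0$, $\sigma\ge1$ and $1\le m\le n/2$. There are a function satisfying (M) and nonrandom $v_1,\dots,v_n$, at least $m$ of which lie in $[-\sigma,\sigma]$, such that*
$$P\big\{\|\hat\theta-\theta\|\ge c\min(1,\sigma N\sqrt n/m)^s\big\}\ge1/16,\qquad c=c(p)>0 .$$

*2) Let $k\ge2$, $0\le r\le2$ and $\lambda>1$. There are a function satisfying (M), laws satisfying (E), and a nonrandom sequence $v_i$ satisfying (13) with $\alpha=1/2$ and $\sigma=j_0=1$, such that*
$$P\{\|\hat\theta-\theta\|\ge cn^{-\gamma}\}\ge1/8,\qquad c=c(p,k,r,\lambda)>0 .$$

*Proof.* We use the radial family of [9]. Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $[0,1/4]$ and to 0 on $[1,\infty)$. For a unit vector $\mathbf e$ and $h\le1$, put
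$$M_{\mathbf e}(x)=\|x\|^2/2-\phi_{\mathbf e}(x),\qquad \phi_{\mathbf e}(x)=c_0h^{p-1}\,\mathbf e^Tx\;\chi(\|x\|^2/h^2).$$
The chain rule gives $\|D^j\phi_{\mathbf e}\|\le C_jc_0h^{p-j}$, independently of $N$. The cases $j=l,l+1$ bound the Hölder constant by $Cc_0$. So for small $c_0=c_0(p)<1/2$, condition (M) holds with $\theta=c_0h^{p-1}\mathbf e$.

1) Draw the $v_i$ independently from the centered normal law with standard deviation $\tau=c_1\sigma n/m$. For a small absolute constant $c_1$,
$$P\{|v_i|\le\sigma\}\ge\min(15/16,\,32m/n).$$
Then fewer than $m$ values lie in $[-\sigma,\sigma]$ with probability at most $1/8$. This follows from Markov's inequality for the number of remaining values if the minimum is $15/16$, and from Chebyshev's inequality otherwise.

Take $\mathbf e=\omega/\sqrt N$ with $\omega$ uniform on $\{-1,1\}^N$, and $h^p=\min(1,N\tau/\sqrt n)$. At any input, the squared changes of $M_{\mathbf e}$ under the $N$ single sign changes sum to at most $4c_0^2h^{2p}/N$. By the chain rule for Kullback divergence, the average divergence between neighboring hypotheses is at most
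$$2c_0^2nh^{2p}/(N^2\tau^2)\le1/2 .$$
By Pinsker's inequality, their average total variation distance is at most $1/2$. Hence the expected fraction of coordinates of $\hat\theta$ with a wrong sign is at least $1/4$.

Discarding inadmissible noise sequences loses at most $1/8$. So this expectation is at least $1/8$ for some fixed $\omega$ and some fixed admissible sequence. The fraction is then at least $1/16$ with probability at least $1/16$. On that event $\|\hat\theta-\theta\|\ge c_0h^{p-1}/4$.

2) We put the signal into rare large values of the internal noise, as in lower bounds for mean estimation [16], and hide these values with the external noise. Put
$$T=(C_1n)^{1/(2k-r)},\qquad \pi=T^{-k},\qquad \delta=h^p=T^{1-k},$$
where $C_1$ is large enough that $\pi\le1/2$. Take two opposite vectors $\mathbf e$, and note that $|\phi_{\mathbf e}|\le\delta$.

For $|y|\le\delta$, let $Z_y$ equal $\pm T$ with probabilities $\pi(1\pm y/\delta)/2$, and 0 otherwise. Then $EZ_y=y$ and $E|Z_y|^k=1$. Let $F_x$ be the law of $Z_y-y$ with $y=-\phi_{\mathbf e}(x)$. Condition (E) holds, and a measurement at $x$ equals $\|x\|^2/2+Z_y+v$.

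Draw the $v_i$ independently with $P\{v=jT\}=V_j$, where
$$V_0=1-c_2T^{-r},\qquad V_j=c_2T^{-r}2^{-|j|-1}\quad(j\in\mathbf Z,\ j\ne0).$$
The variables $B_i=|v_i|^r\mathbf 1_{\{v_i\ne0\}}$ have mean at most $6c_2$. The maximal ergodic inequality gives
$$P\Big\{\sup_m m^{-1}\sum_{i\le m}B_i>u\Big\}\le6c_2/u .$$
Also $n_1+\dots+n_j\le C_\lambda n_j$. So for small $c_2=c_2(\lambda)\le1/2$, all block averages of $B_i$ are at most $1/2$ with probability at least $7/8$. On this event (13) holds with the stated constants.

The probabilities that $Z_y+v$ and $Z_{-y}+v$ equal $jT$ are both at least $V_j/2$. They differ by at most $\pi(V_{j-1}+V_{j+1})$. The Kullback divergence of one measurement is at most the $\chi^2$ divergence, and hence at most
$$2\pi^2\sum_j\frac{(V_{j-1}+V_{j+1})^2}{V_j}\le\frac{C}{c_2}T^{r-2k}=\frac{C}{c_2C_1n}.$$
For large $C_1$, the divergence of the whole experiment is at most $1/2$. Every test between the two hypotheses then has average error at least $1/4$. After discarding inadmissible sequences, some hypothesis and some fixed admissible sequence give error at least $1/8$. The two minimum points are $2c_0h^{p-1}=2c_0(C_1n)^{-\gamma}$ apart, which proves the claim. ∎

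With $T=\sigma$, bound (9) is therefore sharp jointly in $N$, $n$, $\sigma\ge1$ and $m\le n/2$. In particular, for fixed $N$ and $\sigma$, uniformly consistent estimation is possible exactly when $m/\sqrt n\to\infty$.

Under the finite variance assumption of [5] on the internal noise, an external noise without moments halves the optimal exponent, from $s/2$ to $s/4$. Higher internal moments reduce this loss, which vanishes as $k\to\infty$. The sharp dependence on $N$ in Theorem 2, and a limit law for algorithm (12) when $r=0$, are not established here.
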